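# The cost of more data for log-optimal anytime-valid E-values

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-optimal anytime-valid E-value of Koolen and Grünwald is tuned to a randomised stopping time, and its expected log-evidence is called the implied target. We ask whether stopping later can lower the implied target. It can, even when the E-value is re-optimised, and already for two coins it can lower it to zero. For any two sample-size distributions we find the worst-case loss in closed form. It vanishes exactly when they are ordered by hazard rate. At horizon $T$, one additional observation can cost $\ln T-O(1)$ nats. For i.i.d. data we show that the largest cost of stopping later is of order $\ln\ln T$, and that a target $v\ge1$ can fall arbitrarily close to $v-1-\ln v$, but no further.

**Keywords:** E-value; Anytime-valid E-value; Implied target; Randomised stopping time; Hazard rate order; Value of information

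## 1. Introduction

Anyone planning an experiment expects a larger sample to be worth at least as much as a smaller one, since surplus observations can be ignored. We show that this principle fails for anytime-valid testing of composite nulls, and we determine when it fails and by how much.

Our setting is that of Koolen and Grünwald [8], who carried the growth-rate criterion of [6] over to sequential testing. Their alternative consists of a distribution $Q$ and a randomised stopping time $\sigma$, which forecasts when sampling will end. The largest expected log-evidence available at $\sigma$ is the *implied target* [12]. We study it as a function of $\sigma$. The question is suggested by a numerical example in [8], in which the optimal process surely decreases in its first step.

The closest work we know is by Corenflos [3], who compares an anytime-valid E-value with the optimal E-values for fixed sample sizes. He bounds the regret by $\ln(T+1)$ in general, and shows that it grows like $\ln\ln T$ in a Gaussian model. For data-independent sample sizes, our loss is at most this regret. But lower bounds on the regret do not show that more data ever hurts, because in our comparison both sides pay for anytime validity. It is also known that validity can be lost by refining the filtration [2, 9], whereas our filtration is fixed. Insurance of a running maximum, due to Dawid et al. [4], gives a general bound on our loss, which we prove to be sharp even for i.i.d. data. Finally, harmful information is familiar in imprecise probability as dilation [5, 11].

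Section 2 states the problem and gives a small instance. Section 3 contains the comparison theorems, Section 4 works out examples, and Section 5 discusses what remains open. Two longer proofs are in the appendices.

## 2. Setup and problem motivation

We first recall the framework, then pose our question and illustrate it.

### 2.1. Preliminaries

Fix a finite alphabet $\mathcal X$ and a horizon $T\ge1$. Let $\mathcal X^{\le T}$ be the set of sequences of length at most $T$, including the empty sequence $\varnothing$. For a distribution $P$ on $\mathcal X^T$, we write $P(x)$ for the probability of the prefix $x$, and $P_x$ for the conditional distribution of the next outcome.

A *randomised stopping time* is a map $\sigma:\mathcal X^{\le T}\to[0,1]$ that equals $1$ on $\mathcal X^T$. The *hazard* $\sigma(x)$ is the probability of stopping upon reaching $x$. Along $x^t$, the probabilities of stopping at time $t$ and of continuing past time $t$ are
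$$
a(x^t)=\sigma(x^t)\prod_{i<t}\bigl(1-\sigma(x^i)\bigr),\qquad b(x^t)=\prod_{i\le t}\bigl(1-\sigma(x^i)\bigr).
$$
The stopped distribution is $P^\sigma(x)=P(x)a(x)$. We call $\sigma$ *data-independent* if $\sigma(x^t)=h_t$ depends only on $t$. We then identify it with a random sample size, so that $a_t=\Pr(\sigma=t)$ and $b_t=\Pr(\sigma>t)$. Primed symbols refer to a second stopping time $\sigma'$.

A process $E:\mathcal X^{\le T}\to[0,\infty)$ is an *anytime-valid E-value* for the null $\mathcal H$ if $\mathbb E_P[E_\tau]\le1$ for all $P\in\mathcal H$ and all randomised stopping times $\tau$. Given $\mathcal H$ and an alternative $Q$, the implied target is
$$
V(\sigma)=\sup_E\ \mathbb E_Q[\ln E_\sigma],
$$
where $E$ ranges over anytime-valid E-values. A maximiser is a *log-optimal anytime-valid E-value* (LOAVEV).

We use two known facts. First, for each $P\in\mathcal H$, an anytime-valid E-value is $P$-almost surely dominated by a *test martingale* for $P$, that is, a non-negative martingale starting at one ([10]; see also [8, Lemma 4]). Second, let $\mathcal B$ be the convex hull of all $P^\tau$ with $P\in\mathcal H$ and $\tau$ a randomised stopping time. Then, by [8, Theorem 5],
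$$
V(\sigma)=\inf_{\bar P\in\mathcal B}\mathrm{KL}(Q^\sigma\,\|\,\bar P).\tag{1}
$$

### 2.2. The cost of delay

**Definition 1.** We call $\sigma'$ a *delay* of $\sigma$, written $\sigma\preceq\sigma'$, if $b(x)\le b'(x)$ for all $x$.

To interpret this, draw one uniform variable $U$, and let the two rules stop when $b\le U$ and when $b'\le U$ respectively. On every run, $\sigma'$ then sees all the data that $\sigma$ sees. For data-independent stopping times, $\preceq$ is the usual stochastic order.

**Problem 2** (Cost of delay). Let $\sigma\preceq\sigma'$ and $V(\sigma')<\infty$. When can the *cost* $V(\sigma)-V(\sigma')$ be positive, and how large can it be?

Each stopping time is given its own optimal E-value, so a positive cost cannot be blamed on a wrong forecast.

### 2.3. A two-coin picture

Let $T=2$. The null consists of the i.i.d. coins with biases $\frac14$ and $\frac34$, and $Q$ is the fair coin. Let $\sigma$ be uniform on $\{0,2\}$ and $\sigma'$ uniform on $\{1,2\}$. The delay thus supplies one free toss in the case where we would have had none.

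Set $E(\varnothing)=1$, and $E=0$ after one toss. After two tosses, set $E=\frac45$ if they agree and $E=\frac43$ otherwise. This process is anytime-valid, so $V(\sigma)\ge\frac14\ln\frac{16}{15}>0$.

Now let an opponent choose one of the two null coins at random. If the first toss shows the coin's favoured side, the opponent stops with probability $\frac23$. Otherwise the opponent continues. Each sequence of length one is then reported with probability $\frac14$, and each sequence of length two with probability $\frac18$. This is exactly $Q^{\sigma'}$, so $V(\sigma')=0$ by (1).

The free toss has removed all evidence. Once stopping after one toss is expected, the opponent can use such stops to dispose of the samples that would betray the coin.

## 3. Comparison results

We begin by separating the role of $\sigma$ in (1) from that of the null. Let $\mathrm{kl}$ be the binary Kullback–Leibler divergence. For $a,b\ge0$ and $r\in[0,1]$, put
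$$
\ell(a,b;r)=(a+b)\,\mathrm{kl}\bigl(h\,\|\max\{h,r\}\bigr),\qquad h=\frac a{a+b},
$$
with $\ell(0,0;r)=0$. Every distribution on $\mathcal X^{\le T}$ can be written as $R^\rho$, for some conditionals $R_x$ and some randomised stopping time $\rho$.

**Lemma 3** (Hazard representation).
$$
V(\sigma)=\inf_{(R,\rho):\,R^\rho\in\mathcal B}\ \sum_xQ(x)\Bigl[\ell\bigl(a(x),b(x);\rho(x)\bigr)+b(x)\,\mathrm{KL}(Q_x\|R_x)\Bigr].\tag{2}
$$

**Proof.** The chain rule gives
$$
\mathrm{KL}(Q^\sigma\|R^\rho)=\sum_xQ(x)\Bigl[\bigl(a(x)+b(x)\bigr)\,\mathrm{kl}\bigl(\sigma(x)\|\rho(x)\bigr)+b(x)\,\mathrm{KL}(Q_x\|R_x)\Bigr].\tag{3}
$$
Hence the sum in (2) is at most $\mathrm{KL}(Q^\sigma\|R^\rho)$, and it equals $\mathrm{KL}(Q^\sigma\|R^{\tilde\rho})$ for $\tilde\rho=\max\{\rho,\sigma\}$. By (1), it suffices to show that $R^{\tilde\rho}\in\mathcal B$.

Choose a randomised stopping time $\kappa$ with $1-\tilde\rho=(1-\rho)(1-\kappa)$. Consider the Markov kernel that runs $\kappa$ along a finite sequence and cuts the sequence off if $\kappa$ stops. It sends any $P^\tau$ to $P^{\tilde\tau}$, where $1-\tilde\tau=(1-\tau)(1-\kappa)$. Being linear, it maps $\mathcal B$ into itself, and it sends $R^\rho$ to $R^{\tilde\rho}$. $\square$

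The opponent therefore pays for stopping more readily than $\sigma$, but never for stopping less readily. This leads to our main theorem. Let
$$
\psi(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b,
$$
which is $a+b$ times the binary entropy of $a/(a+b)$. For $\sigma\preceq\sigma'$ define, with all quantities evaluated at $x$,
$$
\delta(x)=\begin{cases}\psi(a',b')-\psi(a,b)-\psi(a'-a,\,b'-b)&\text{if }a+b>0\text{ and }\sigma(x)<\sigma'(x),\\0&\text{otherwise.}\end{cases}
$$

**Theorem 4** (Exact cost of delay). *Let $\sigma\preceq\sigma'$. For every null and alternative with $V(\sigma')<\infty$,*
$$
V(\sigma)-V(\sigma')\le\sum_xQ(x)\,\delta(x).
$$
*If $\sigma$ and $\sigma'$ are data-independent, then*
$$
\sup_{\mathcal H,Q}\ \bigl(V(\sigma)-V(\sigma')\bigr)=\Delta(\sigma,\sigma'):=\sum_{t=0}^T\delta_t,
$$
*and the supremum is approached by finite nulls on a three-letter alphabet.*

**Proof.** Fix $x$, and write $h=\sigma(x)$ and $h'=\sigma'(x)$. We have $b\le b'$. Applying this at the parent of $x$ gives $a+b\le a'+b'$, and at the root both sums equal one. We claim that
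$$
\sup_r\ \bigl[\ell(a,b;r)-\ell(a',b';r)\bigr]=\delta(x),\tag{4}
$$
where $r$ ranges over values with $\ell(a',b';r)<\infty$, and that the supremum is approached with $r<1$.

Suppose that $a+b=0$ or $h\ge h'$. Since $\mathrm{kl}(h\|\max\{h,r\})$ is non-increasing in $h$, the difference is at most zero. It equals zero at $r=0$.

Otherwise $a<a'$ and $0<b\le b'$, so finiteness requires $r<1$. The difference is non-decreasing on $[0,h']$. On $[h',1)$ it equals
$$
\psi(a',b')-\psi(a,b)+(a'-a)\ln r+(b'-b)\ln(1-r).
$$
The last two terms have supremum $-\psi(a'-a,b'-b)$, approached as $r$ tends to
$$
r^*=\frac{a'-a}{(a'-a)+(b'-b)}.
$$
Now $h'$ is an average of $h$ and $r^*$ with positive weights, so $r^*>h'$. This proves (4). By strict concavity of the binary entropy, it also shows that $\delta(x)>0$ in this case.

Take any $R^\rho\in\mathcal B$ for which the sum (2) for $\sigma'$ is finite. By (4) and $b\le b'$, the sum for $\sigma$ exceeds it by at most $\sum_xQ(x)\delta(x)$. Taking the infimum proves the upper bound.

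For data-independent stopping times this bound is $\Delta$, and $\delta_0=\delta_T=0$. Theorem 10 below provides, for any $r_1,\dots,r_{T-1}\in[0,1)$, a three-letter problem in which $V(\sigma)=\sum_{0<t<T}\ell(a_t,b_t;r_t)$ for all data-independent $\sigma$ simultaneously. Choosing each $r_t$ to approach (4) completes the proof. $\square$

**Corollary 5** (When more data cannot hurt). *For data-independent $\sigma$ and $\sigma'$, the inequality $V(\sigma)\le V(\sigma')$ holds in every testing problem if and only if $h_t\ge h'_t$ whenever $\Pr(\sigma\ge t)>0$.*

**Proof.** The hazard condition implies $\sigma\preceq\sigma'$ and $\Delta=0$. If it fails while $\sigma\preceq\sigma'$, then $\Delta>0$. Finally, suppose that $b_t>b'_t$ for some $t$. Take a singleton null $\{P\}$, where $P$ and $Q$ are product distributions that differ only in coordinate $t+1$, with divergence $D$ there. For a singleton null $V(\sigma)=\mathrm{KL}(Q^\sigma\|P^\sigma)$ [8, Theorem 8], so (3) gives $V(\sigma)-V(\sigma')=(b_t-b'_t)D$. This can be made arbitrarily large. $\square$

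The condition in the corollary is the *hazard rate order* [13]. Note also that $\delta\equiv0$ if either of $\sigma\preceq\sigma'$ is deterministic, that is, $\{0,1\}$-valued. So the phenomenon requires the randomised forecasts of [8].

Next we bound the cost in terms of the evidence at stake. Let $\varphi(v)=v-1-\ln v$ for $v\ge1$, and $\varphi(v)=0$ for $v\le1$. The following is a direct application of the power adjusters of [4]. The same function appears in a maximal inequality of Harremoës [7].

**Proposition 6** (Insurance bound). *If $\sigma\preceq\sigma'$, then $V(\sigma')\ge\varphi(V(\sigma))$.*

**Proof.** Let $E$ be anytime-valid, and put $E^*_t=\max\{1,E_0,\dots,E_t\}$. Under the null, $\Pr(E^*_T\ge y)\le1/y$. So for $\alpha\in(0,1)$, the non-decreasing process $(1-\alpha)(E^*_t)^\alpha$ is anytime-valid. In the coupling of Section 2.2, its value at $\sigma'$ is at least $(1-\alpha)E_\sigma^\alpha$. Hence $V(\sigma')\ge\alpha V(\sigma)+\ln(1-\alpha)$, and we optimise over $\alpha$. $\square$

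*The i.i.d. case.* Call a problem *i.i.d.* if $Q$ and all elements of $\mathcal H$ are i.i.d. In such a problem, adding a constant to a data-independent sample size is harmless, since we can discard that many initial observations. One might therefore expect the cost to be bounded. Let $\Lambda(T)$ be the supremum of the cost over all i.i.d. problems on finite alphabets and all data-independent $\sigma\preceq\sigma'$ with horizon $T$.

**Theorem 7** (Cost of delay for i.i.d. data).

1. *As $T\to\infty$,*
$$
\ln\ln T-\ln\ln\ln T-O(1)\ \le\ \Lambda(T)\ \le\ 1+2\ln\bigl(2+\ln(T+1)\bigr).
$$
2. *For every $v\ge1$ and $\varepsilon>0$, there are an i.i.d. problem and data-independent $\sigma\preceq\sigma'$ with $V(\sigma)\ge v-\varepsilon$ and $V(\sigma')\le\varphi(v)+\varepsilon$.*

By the second part, complete re-optimisation gains nothing in the worst case over insuring the old LOAVEV. The theorem rests on two lemmas, proved in Appendices A and B. We write $H(J)$ for Shannon entropy.

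**Lemma 8** (Monotone modification). *Let $E$ be anytime-valid for a null of i.i.d. distributions, and let $s(t)\in\{0,\dots,t\}$ be arbitrary. There is an anytime-valid $E'$ such that, for every exchangeable $Q$ and every $t\le T$,*
$$
\mathbb E_Q[\ln E'_t]\ge\mathbb E_Q[\ln E_{s(t)}]-1-2\ln\bigl(2+\ln(T+1)\bigr).
$$

**Lemma 9** (Costly i.i.d. delays). *Let $K\ge1$ and $B\ge3$ be integers, let $\lambda,\varepsilon>0$, and let $J$ be a random element of $\{0,\dots,K-1\}$. There are an i.i.d. problem with horizon $B^{2K}$ and data-independent $\sigma\preceq\sigma'$ such that*
$$
\begin{aligned}
V(\sigma)&\ge\lambda(1-2/B)\,\mathbb E[J]-\varepsilon,\\
V(\sigma')&\le\lambda\,\mathbb E[J]-H(J)-\ln\bigl(1-e^{-\lambda(1-1/B)}\bigr)+\varepsilon.
\end{aligned}
$$

**Proof of Theorem 7.** For the upper bound, apply Lemma 8 with $s(t)$ maximising $\mathbb E_Q[\ln E_s]$ over $s\le t$. This maximum is non-decreasing in $t$, so its average under $\sigma'$ is at least $\mathbb E_Q[\ln E_\sigma]$.

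For the lower bound, apply Lemma 9 with $\lambda=1$, $B=K\ge3$ and $J$ uniform. The cost is at least $\ln K-1+\ln(1-e^{-2/3})-2\varepsilon$, which exceeds $\ln K-2$ for small $\varepsilon$. The choice $K=\lfloor\ln T/(2\ln\ln T)\rfloor$ satisfies $K^{2K}\le T$, and extending the horizon changes neither target.

For part 2, start from a geometric variable on $\{0,1,\dots\}$ with mean $\mu=v/\lambda$. Its entropy is $(\mu+1)\ln(\mu+1)-\mu\ln\mu\ge1+\ln\mu$. Let $J$ be its truncation at $K-1$, and let $K,B\to\infty$ and $\varepsilon\to0$ in Lemma 9. The first bound tends to $v$. The second tends to at most
$$
v-1-\ln v+\ln\frac{\lambda}{1-e^{-\lambda}},
$$
and the last term vanishes as $\lambda\to0$. $\square$

## 4. Examples

We first solve the family of problems used in Theorem 4, and apply it to a delay of one observation. We then generalise the two coins and return to the numerical example of [8].

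### 4.1. A null that warns the opponent

Let $\mathcal X=\{0,1,\dagger\}$, and let $Q$ be i.i.d. uniform on $\{0,1\}$. Fix $r_1,\dots,r_{T-1}\in[0,1)$ and $r_0=r_T=0$. Let $W_t\sim\mathrm{Ber}(r_t)$ be independent *warnings*. For a key $\theta\in\{0,1\}^T$, let $P_\theta$ be the law of
$$
X_t=\begin{cases}W_t\oplus\theta_t&\text{if }W_s=0\text{ for all }s<t,\\ \dagger&\text{otherwise,}\end{cases}
$$
where $\oplus$ is addition modulo two. The null consists of all $P_\theta$. An opponent who holds the key learns one step ahead that $\dagger$ is coming.

**Theorem 10.** *Let $\sigma$ be data-independent, and put $\rho_t=\max\{h_t,r_t\}$. Then*
$$
E(x^t)=\mathbf 1\{x^t\text{ contains no }\dagger\}\ \frac{h_t}{\rho_t}\prod_{s<t}\frac{1-h_s}{1-\rho_s}
$$
*is a LOAVEV, where $0/0=1$. Moreover, $V(\sigma)=\sum_{0<t<T}\ell(a_t,b_t;r_t)$.*

**Proof.** Fix $\theta$. Let $f_s$ equal $1$ if $X_s=\dagger$, equal $(1-h_s)/(1-\rho_s)$ if $X_s=\theta_s$, and equal $h_s/\rho_s$ otherwise. If $\rho_s=h_s$, or if a warning occurred before time $s$, then $f_s=1$. In the remaining case $\rho_s=r_s$, and $f_s$ has conditional mean $(1-h_s)+h_s=1$. So $M_t=\prod_{s=1}^tf_s$ is a test martingale for $P_\theta$.

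If $X^t$ contains no $\dagger$, then $X_s=\theta_s$ for all $1\le s<t$. Since $f_t\ge h_t/\rho_t$ and $\rho_0=h_0$, we get $E_t\le M_t$. Thus $E$ is anytime-valid, and
$$
\mathbb E_Q[\ln E_\sigma]=\sum_t\Bigl(a_t\ln\frac{h_t}{\rho_t}+b_t\ln\frac{1-h_t}{1-\rho_t}\Bigr)=\sum_t\ell(a_t,b_t;r_t).
$$

Conversely, draw the key uniformly, and stop at the first warning or at time $T$. The bits $W_t\oplus\theta_t$ are then uniform and independent of the warnings. The resulting element of $\mathcal B$ is $Q$ stopped with hazard $r_t$ at each $t<T$. Inserting it in (2) gives the matching upper bound. $\square$

### 4.2. One additional observation

By the chain rule for entropy, we always have
$$
\Delta(\sigma,\sigma')\le\sum_t\psi(a'_t,b'_t)=H(\sigma')\le\ln(T+1).
$$
Let $T=2K-1$, let $\sigma$ be uniform on $\{0,2,\dots,2K-2\}$, and let $\sigma'=\sigma+1$. At odd times $a_t=0$ and $b_t=b'_t$, while at even times $a'_t=0$. Hence $\delta_t=\psi(a'_t,b'_t)$ for all $t$, and
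$$
\Delta(\sigma,\sigma+1)=\ln\frac{T+1}2.
$$
So a single extra observation comes within $\ln2$ of the largest possible cost.

If we instead take $r_t=h'_t$ for $0<t<T$ in Theorem 10, then $V(\sigma+1)=0$, while $V(\sigma)=\frac1K\ln(K^K/K!)\to1$. By Proposition 6, no target above one nat can be erased completely.

### 4.3. Alternatives in the convex hull of the null

Consider the i.i.d. problem generated by a compact set $\mathcal P$ of one-outcome distributions and a fully supported $q\in\mathrm{conv}(\mathcal P)$. Define
$$
\mathcal P_\gamma=\{p\in\mathcal P:p\ge(1-\gamma)q\},\qquad\gamma^*=\min\{\gamma\in[0,1]:q\in\mathrm{conv}(\mathcal P_\gamma)\}.
$$
The minimum exists by compactness. It is the critical rate of random stopping at which evidence disappears.

**Theorem 11** (Critical hazard). *Let $\sigma$ be data-independent.*

1. *If $h_t\ge\gamma^*$ for all $t\ge1$, then $V(\sigma)=0$, whatever the horizon.*
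2. *For every $\gamma<\gamma^*$ there is an $n_0$ such that $V(\sigma)>0$ whenever $T>n_0$, $h_0<1$ and $h_1,\dots,h_{n_0}\le\gamma$.*

**Proof.** For part 1, draw $p$ from a prior on $\mathcal P_{\gamma^*}$ with mean $q$. Stop at the root with probability $h_0$. After seeing outcome $c$ at time $t\ge1$, continue with probability $(1-h_t)q(c)/p(c)\le1$, read as zero if $h_t=1$. By induction, the probability under $p$ of seeing $x^t$ and continuing is $b_tQ(x^t)$. The probability of stopping at $x^t$ is therefore $b_{t-1}Q(x^{t-1})p(x_t)-b_tQ(x^t)$, which averages to $a_tQ(x^t)$. So $Q^\sigma\in\mathcal B$.

For part 2, fix $\gamma'\in(\gamma,\gamma^*)$. The complement of $\mathcal P_{\gamma'}$ is the union of the sets $A_c=\{p:p(c)<(1-\gamma')q(c)\}$ over $c\in\mathcal X$. By compactness, there is an $\eta>0$ such that every prior with mean $q$ gives this union mass greater than $\eta$.

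Suppose that $V(\sigma)=0$. Since $\mathcal B$ is compact, $Q^\sigma$ is a mixture of stopped nulls. Let $\nu_x$ be the posterior of $p$ in this mixture, given that the sample continues past $x$. For $|x|\le n_0$ it is well defined and has mean $q$. For $|x|<n_0$, Bayes' rule gives
$$
\nu_{xc}(dp)\le\frac{p(c)}{(1-\gamma)q(c)}\,\nu_x(dp).
$$
So the outcome $c$ multiplies the mass of $A_c$ by at most $(1-\gamma')/(1-\gamma)<1$. Any other outcome multiplies it by at most $1/((1-\gamma)\min q)$.

Let $x$ consist of one run of each letter. Choose the run lengths from last to first, each so large that $\nu_x(A_c)\le\eta/|\mathcal X|$ for its letter $c$. The total length $n_0$ does not depend on $\sigma$, and $\nu_x$ contradicts the choice of $\eta$. $\square$

For null coins with biases $\theta_0<\theta_1$ and an alternative bias $\theta$ between them,
$$
1-\gamma^*=\min\Bigl\{\frac{\theta_0}{\theta},\frac{1-\theta_1}{1-\theta}\Bigr\}.
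$$
In Section 2.3 this gives $\gamma^*=\frac12$.

More generally, suppose that all elements of $\mathcal P$ are fully supported and that $q\in\mathrm{conv}(\mathcal P)\setminus\mathcal P$. Then $\gamma^*<1$. Some fixed sample size $n$ has a positive target, because empirical frequencies separate $q$ from $\mathcal P$ uniformly. Let $\sigma'$ take values in $\{1,\dots,n\}$, with hazard $\gamma^*$ at times $1,\dots,n-1$. Obtain $\sigma$ by moving all mass below $n$ to $0$. Then $\sigma\preceq\sigma'$ and $V(\sigma')=0<V(\sigma)$. Thus every such problem has a delay that erases all evidence.

### 4.4. The numerical example of Koolen and Grünwald

In [8, Section 4.5.2], the sample size is uniform on $\{0,\dots,6\}$, and the computed LOAVEV is below one after either first outcome. Its value at the root can be taken to be one. Moving the probability of sample size $1$ to sample size $0$ therefore strictly raises the expected logarithm of that same process, and with it the implied target. Their numerical solution thus already contains a costly delay.

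## 5. Discussion

We close with some consequences and open points.

- **Pessimistic forecasts need not be conservative.** The implied target computed for a stochastically smaller sample size need not be a lower bound on the actual one. By Corollary 5, it is one in every problem precisely when the forecast is pessimistic about each hazard. Otherwise, subtracting $\Delta$ is the smallest correction that always works.

- **Large costs need large nulls.** For finite $\mathcal H$ the cost is at most $\ln|\mathcal H|$. Indeed, if $R$ is the uniform mixture of the null, then (1) and (3) give $V(\sigma)\le\mathrm{KL}(Q^\sigma\|R^\sigma)\le\mathrm{KL}(Q^{\sigma'}\|R^{\sigma'})$. The anytime-valid process $Q/\max_{P\in\mathcal H}P$ comes within $\ln|\mathcal H|$ of the right-hand side.

- **The i.i.d. constant is open.** Theorem 7 determines the order of $\Lambda(T)$, but only places its leading constant between $1$ and $2$. Its lower bound uses alphabets that grow with $T$. We do not know whether the cost is bounded for i.i.d. problems on a fixed alphabet.

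- **Data-dependent forecasts.** The upper bound of Theorem 4 and Proposition 6 cover all randomised stopping times. The $\ln\ln T$ upper bound is proved only for data-independent ones.

## Appendix A. Proof of Lemma 8

The idea is to set aside some initial observations, which absorbs most of the delay. The remainder is handled by borrowing from them in several independent ways.

Let $m=\lceil\ln(T+1)\rceil$ and $d(t)=t-s(t)$. Cover $\{0,\dots,T\}$ by consecutive integer intervals $[D,D+w]$ with $w=\lfloor D/m\rfloor$, starting from $D=0$. The second left endpoint is $1$, and from there the left endpoints grow by a factor of at least $1+1/m$. The number of intervals is therefore at most
$$
2+\frac{\ln T}{\ln(1+1/m)}\le2+m(m+1)\le(m+1)^2.
$$

Fix one interval $I=[D,D+w]$. Split the first $mw\le D$ observations into $m$ blocks of length $w$. Let $z_t=(X_{D+w+1},\dots,X_t)$, which is empty for $t\le D+w$. If $d(t)\in I$, then $t\ge D$, so all blocks have been observed. Moreover,
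$$
k_t:=s(t)-|z_t|=\min\{s(t),\,D+w-d(t)\}\in[0,w].
$$
Let $z_{t,i}$ be $z_t$ followed by the first $k_t$ entries of block $i$. Define
$$
F^I_t=\prod_{i=1}^mE(z_{t,i})^{1/m}\quad\text{if }d(t)\in I,\qquad F^I_t=0\quad\text{otherwise.}
$$
Each $z_{t,i}$ lists the observations at $s(t)$ distinct positions. So for exchangeable $Q$ and $d(t)\in I$, we have $\mathbb E_Q[\ln F^I_t]=\mathbb E_Q[\ln E_{s(t)}]$.

Now fix $P\in\mathcal H$ and a test martingale $M$ dominating $E$. As $P$ is i.i.d., $N_t=M(z_t)$ is also a test martingale. Put
$$
\Xi_t=\prod_{i=1}^m\frac{M(z_{t,i})}{M(z_t)}
$$
if $d(t)\in I$ and $N_t>0$, and put $\Xi_t=0$ otherwise. Given $z_t$, the $m$ ratios are independent with mean one, so $\mathbb E_P[N_t\Xi_t]\le1$. A non-negative martingale stays at zero once it gets there, so almost surely
$$
F^I_t\le N_t\,\Xi_t^{1/m}=N_t^{1-1/m}(N_t\Xi_t)^{1/m}.
$$
For any randomised stopping time $\tau$, Hölder's inequality gives
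$$
\mathbb E_P[F^I_\tau]\le\bigl(\mathbb E_P[N_\tau]\bigr)^{1-1/m}\Bigl(\sum_{t=0}^T\mathbb E_P[N_t\Xi_t]\Bigr)^{1/m}\le(T+1)^{1/m}\le e.
$$
Hence $E'=\sum_IF^I/\bigl(e(m+1)^2\bigr)$ is anytime-valid. Keeping only the term with $d(t)\in I$, and using $m+1\le2+\ln(T+1)$, gives the claim. $\square$

## Appendix B. Proof of Lemma 9

We imitate the warnings of Section 4.1 with i.i.d. data. Each observation has a hidden label. A warning occurs when the labels contain an edge of a suitable hypergraph, and secret sharing conceals this until the sample reaches a prescribed size.

*Step 1: the time grid.* Put $n=B^{2K}$, and
$$
s_j=n+1-B^{2(K-j)}\quad(0\le j\le K),\qquad m_j=B^{2j+1}\quad(0\le j<K).
$$
We take $\sigma=s_J$ and $\sigma'=s_{J+1}-1$, so that $\sigma\preceq\sigma'$.

Write $[t]=\{1,\dots,t\}$. Let $c_j(t)=\binom t{m_j}/\binom n{m_j}$, the probability that a random $m_j$-subset of $[n]$ lies in $[t]$. From
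$$
1-\frac{m_j(n-t)}n\le c_j(t)\le e^{-m_j(n-t)/n}
$$
we obtain
$$
c_j(s_j)\le e^{-B/2}\le\frac1B,\qquad c_j(s_{j+1}-1)\ge1-\frac1B.
$$
In particular, $\lambda_j:=\lambda\bigl(c_j(s_{j+1})-c_j(s_j)\bigr)\ge\lambda(1-2/B)$.

*Step 2: the hypergraphs.* Let the labels $Y_1,\dots,Y_n$ be i.i.d. uniform on $[N]$. For each $j<K$, let $G_j$ contain each $m_j$-subset of $[N]$ independently with probability $1-\exp\bigl(-\lambda/\binom n{m_j}\bigr)$. Call $I\subseteq[n]$ a *$j$-hit* if $|I|=m_j$ and $\{Y_i:i\in I\}\in G_j$. Consider two events:

- $A_j$: every $j$-hit contained in $[s_{j+1}]$ is contained in $[s_j]$.
- $\Omega_j$: all $n$ labels are distinct, there is no $i$-hit for any $i<j$, and $[s_{j+1}-1]$ contains a $j$-hit.

Write $G=(G_j)_j$, and let $u_j=\Pr(A_j\mid G,Y^{s_j})$ and $\omega_j=\Pr(\Omega_j\mid G)$. We claim that, in $L^2$ as $N\to\infty$,
$$
u_j\to e^{-\lambda_j},\qquad\omega_j\to e^{-\lambda j}\bigl(1-e^{-\lambda c_j(s_{j+1}-1)}\bigr).
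$$
Given distinct labels, hits occur independently, which yields these limits for the means. For the second moments, use two label sequences. For $\omega_j$ they are independent. For $u_j$ they share their first $s_j$ labels and then continue independently. With probability tending to one, all the labels drawn are distinct. The two copies of the event then concern disjoint collections of potential edges, and are independent. So the second moments tend to the squares of the limits, proving the claim.

Let $Z_j=\prod_{i<j}e^{\lambda_i}\mathbf 1_{A_i}$, which for fixed $G$ is a function of $Y^{s_j}$. For fixed $G$ and any randomised stopping time $\kappa\le K$ of the sequence $(Y^{s_j})_j$, telescoping gives
$$
\mathbb E[Z_\kappa]\le C:=1+\sum_{j<K}\mathbb E\bigl[Z_j\,|e^{\lambda_j}u_j-1|\bigr].
$$
The $Z_j$ are bounded uniformly in $N$, so $C\to1$ in probability. We may therefore fix $N$ and $G$ such that
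$$
C\le e^{\varepsilon/2},\qquad\omega_j\ge e^{-\varepsilon-\lambda j}\bigl(1-e^{-\lambda(1-1/B)}\bigr)\quad\text{for all }j<K.\tag{5}
$$

*Step 3: the testing problem.* Call $F\subseteq[N]$ *fatal* if, for some $j$, it has size $s_{j+1}$ and contains an edge of $G_j$. The family $\mathcal F$ of fatal sets is non-empty because $\omega_0>0$.

We use one additive sharing of zero per fatal set, a standard device in secret sharing [1]. Let $\mathcal X=(\mathbb Z/L\mathbb Z)^{\mathcal F}$ for a large integer $L$. A *key* is a map $\theta:[N]\to\mathcal X$ such that
$$
\sum_{y\in F}\theta(y)_F=0\qquad\text{for all }F\in\mathcal F.
$$
The null consists of the i.i.d. laws $P_\theta$ of $X_i=\theta(Y_i)$, one for each key. The alternative $Q$ is i.i.d. uniform on $\mathcal X$. We need two properties.

(a) Let $\theta$ be a uniformly random key, and let $S\subseteq[N]$ contain no fatal set. Then the values $\theta(y)$ for $y\in S$ are independent and uniform. Indeed, the coordinates $F$ are independent, and the only constraint in coordinate $F$ involves a label outside $S$.

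(b) Call a sequence *flagged* if two of its entries coincide, or if a non-empty set of its entries sums to zero in some coordinate. Under $Q$, a sequence of length at most $n$ is flagged with probability at most $(n^2+2^n|\mathcal F|)/L$. Under $P_\theta$, if $X^{s_j}$ is not flagged, then its labels are distinct and contain no fatal set. Hence $A_i$ holds for all $i<j$.

*Step 4: the bound on $V(\sigma)$.* Let $\eta=1-e^{-\varepsilon/4}$. For $j<K$, define
$$
E(x^{s_j})=\eta+\frac{1-\eta}C\,e^{\sum_{i<j}\lambda_i}\,\mathbf 1\{x^{s_j}\text{ is not flagged}\},
$$
and let $E=0$ at all other lengths. Given $\theta$ and a randomised stopping time $\tau$, put $\kappa=\min\{j:s_j\ge\tau\}$. This is a randomised stopping time of $(Y^{s_j})_j$, and (b) gives $E_\tau\le\eta+(1-\eta)Z_\kappa/C$. So $E$ is anytime-valid.

As $L\to\infty$, the $Q$-probability of a flag vanishes, while $E_\sigma\ge\eta$. Therefore
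$$
\mathbb E_Q[\ln E_\sigma]\ge\lambda(1-2/B)\,\mathbb E[J]-\tfrac34\varepsilon-o(1).
$$
Fixing $L$ large enough gives the first bound.

*Step 5: the bound on $V(\sigma')$.* Draw a uniform key, independently of the labels. Stop at $\tau=s_{j+1}-1$ for the least $j$ such that $[s_{j+1}-1]$ contains a $j$-hit, and at $\tau=n$ if there is none. Given $\theta$, the pairs $(Y_i,X_i)$ are independent, so $\Pr(\tau=t\mid\theta,X^n)$ depends only on $\theta$ and $X^t$. The rule is thus equivalent to a randomised stopping time of the observations, and the law $\bar P$ of $X^\tau$ lies in $\mathcal B$.

On $\Omega_j$ we have $\tau=t:=s_{j+1}-1$, and the first $t$ labels are distinct. They contain no fatal set: one belonging to an index $i<j$ would give an $i$-hit, and one belonging to an index $i\ge j$ has more than $t$ elements. By (a), $\bar P(x^t)\ge\omega_jQ(x^t)$ for every $x^t$. Now (1) and (5) give
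$$
V(\sigma')\le\sum_{j<K}\Pr(J=j)\ln\frac{\Pr(J=j)}{\omega_j}\le\lambda\,\mathbb E[J]-H(J)-\ln\bigl(1-e^{-\lambda(1-1/B)}\bigr)+\varepsilon.\qquad\square
$$

## References

[1] J. Benaloh, J. Leichter, Generalized secret sharing and monotone functions, in: Advances in Cryptology, CRYPTO '88, Springer, 1990, pp. 27–35.

[2] Y.J. Choe, A. Ramdas, Combining evidence across filtrations, *J. R. Stat. Soc. B* 88 (4) (2026) 1492–1514.

[3] A. Corenflos, An iterated-logarithm price of anytime validity for log-optimal e-processes, arXiv:2611.11874, 2026.

[4] A.P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk, Insuring against loss of evidence in game-theoretic probability, *Stat. Probab. Lett.* 81 (2011) 157–162.

[5] P.D. Grünwald, J.Y. Halpern, When ignorance is bliss, in: Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence, 2004.

[6] P.D. Grünwald, R. de Heide, W.M. Koolen, Safe testing, *J. R. Stat. Soc. B* 86 (5) (2024) 1091–1128.

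[7] P. Harremoës, Some new maximal inequalities, *Stat. Probab. Lett.* 78 (2008) 2776–2780.

[8] W.M. Koolen, P. Grünwald, Log-optimal anytime-valid E-values, *Int. J. Approx. Reason.* 141 (2022) 69–82.

[9] M.F. Pérez-Ortiz, T. Lardy, R. de Heide, P.D. Grünwald, E-statistics, group invariance and anytime-valid testing, *Ann. Stat.* 52 (4) (2024) 1410–1432.

[10] A. Ramdas, J. Ruf, M. Larsson, W.M. Koolen, Admissible anytime-valid sequential inference must rely on nonnegative martingales, arXiv:2009.03167, 2020.

[11] T. Seidenfeld, L. Wasserman, Dilation for sets of probabilities, *Ann. Stat.* 21 (1993) 1139–1154.

[12] G. Shafer, Testing by betting: a strategy for statistical and scientific communication, *J. R. Stat. Soc. A* 184 (2) (2021) 407–431.

[13] M. Shaked, J.G. Shanthikumar, *Stochastic Orders*, Springer, New York, 2007.
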